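\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cum}{\operatorname{cum}}

\title{Pivotal inference of arbitrary order for relevant differences between conditional distribution functions and other smooth functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized tests for a practically significant difference between two conditional distribution functions only require that one estimator be recomputed on subsamples. We ask how accurate inference of this kind can be. For weakly dependent data and estimators whose characteristic function has the usual asymptotic expansion, we construct a confidence bound from a fixed number of subsample estimates of $k\geq 2$ different sizes whose coverage error is $O(n^{-(k-1/2)})$. It uses no bootstrap and no estimate of a variance or cumulant, Cram\'er's condition is not needed, and the local power can be made arbitrarily close to that of the test with known variance. The exponent is optimal: no shift equivariant root-$n$ bound that uses only subsample estimates of $k$ sizes has a smaller order of error for all such estimators.

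We verify the expansion for the squared $L^2$ distance between two distribution regressions with bounded covariates, under geometric mixing and a positive asymptotic variance. For independent data, a randomized variant with a growing number of subsamples has an error of any prescribed polynomial order uniformly in the distance, including the degenerate case of equal distributions.
\end{abstract}

\section{Introduction}

Distribution regression (Foresi and Peracchi, 1995; Chernozhukov, Fern\'andez-Val and Melly, 2013) describes how the whole distribution of an outcome changes with covariates. When two populations are compared, exact equality of their conditional distributions is seldom plausible. Dette, M\"ollenhoff and Wied (2025) therefore study the relevant hypotheses
\begin{equation}\label{hyp}
H_0:\ \|F^1_{Y|X}(\cdot|x)-F^2_{Y|X}(\cdot|x)\|_2\leq\Delta
\quad\text{versus}\quad
H_1:\ \|F^1_{Y|X}(\cdot|x)-F^2_{Y|X}(\cdot|x)\|_2>\Delta .
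\end{equation}
Their test is self-normalized in the sense of Lobato (2001), Shao (2010) and Dette, Kokot and Volgushev (2020); see Bastian (2026) for recent work on supremum norms. The estimated distance is recomputed on subsamples, and the fluctuation of these values replaces a standard error. Like batching (Ibragimov and M\"uller, 2010), the method treats the estimator as a black box.

In this paper we are interested in the accuracy that such methods can reach. The problem \eqref{hyp} is unfavourable in this respect. It is one-sided, so the bias and the skewness of a squared distance enter at order $n^{-1/2}$. Moreover, outcomes and covariates are often rounded, so Cram\'er's condition, on which the classical refinements rest, cannot be taken for granted. Dette, M\"ollenhoff and Wied (2025) prove convergence to the nominal level without a rate, and they note that their statistic is not pivotal when the two distributions coincide.

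The known rates for black box methods are of low order. In the Gaussian location model self-normalized tests have an error of order $n^{-1}$ (Jansson, 2004, up to a logarithm; Sun, Phillips and Jin, 2008; Zhang and Shao, 2013). For smooth functionals, He and Lam (2021) expand the coverage of batching methods in powers of $n^{-1/2}$ and obtain $O(n^{-1})$ for symmetric intervals. The studentized cheap bootstrap of He, Lam and Yan (2026) gives $O(n^{-1})$ for one-sided and $O(n^{-2})$ for two-sided intervals. Higher orders have required access to the inside of the estimator, or nested resampling. Two-sided convex hull intervals reach $O(n^{-3})$ after an analytic median bias reduction (Kuchibhotla, Balakrishnan and Wasserman, 2024; Benussi et al., 2026). For independent data and under Cram\'er's condition, any order can be reached by estimating cumulants (Hall, 1983) or by iterating the bootstrap (Hall and Martin, 1988). For time series, the one-sided error of the studentized block bootstrap is about $n^{-3/4}$ (G\"otze and K\"unsch, 1996).

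We show that black box inference has no such ceiling, and that its accuracy is governed by the number of different subsample sizes. For mixing data and estimators with the expansion in Assumption \ref{ass1},
\begin{center}
\emph{the best possible coverage error with $k$ subsample sizes is of order $n^{-(k-1/2)}$.}
\end{center}
The upper bound (Theorem \ref{thm:main}) holds for every $k\geq2$ with a number of subsamples that does not grow with $n$, and at an arbitrarily small cost in local power (Theorem \ref{thm:power}). The lower bound (Theorem \ref{thm:lower}) holds for all shift equivariant root-$n$ procedures, however many subsamples they use and however these overlap. Already two sizes give the one-sided error $O(n^{-3/2})$ for time series.

The idea is visible in the combination
\begin{equation}\label{seven}
\tfrac16\big(7\,\hat\theta_{7u}+\hat\theta_u'-2\,\hat\theta_u''\big)
\end{equation}
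of estimates from three separated blocks of $7u$, $u$ and $u$ observations. The leading bias of $\hat\theta_m$ is proportional to $1/m$ and its leading third cumulant to $1/m^2$. Both cancel in \eqref{seven}, because $7/7+1-2=0$ and $7^3/7^2+1-8=0$. We show that all odd terms up to any given order can be cancelled in this way. The even terms need no correction, since sign changes give exact inference for every symmetric law. Lattice effects are removed by adding differences of block estimates with geometrically decreasing weights.

Several ingredients are borrowed. Exact inference under symmetry is due to Hartigan (1969); see Canay, Romano and Shaikh (2017) for its first order asymptotic version. Extrapolation in the sample size underlies the generalized jackknife (Schucany, Gray and Owen, 1971) and extrapolated subsampling (Bertail and Politis, 2001). Negative weights with vanishing odd power sums appear in Yoshida's (1990) numerical integrators. Unequal weights or subsample sizes have been used to reduce skewness and lattice effects of sample means by Klartag and Sodin (2012), Decrouez and Hall (2014) and Cs\"org\H{o} and Nasari (2015).

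Section \ref{sec2} introduces the model. Section \ref{sec3} contains the general results and their application to \eqref{hyp}. With bounded covariates and geometric mixing, the test keeps its level up to $O(n^{-(k-1/2)})$ at boundary points with positive asymptotic variance (Theorem \ref{thm:dr}). For independent data, a randomized variant with a growing number of blocks is accurate uniformly, including $\Delta=0$ (Theorem \ref{thm:unif}). Section \ref{sec4} lists explicit designs, and the Appendix contains the technical results. All our statements on accuracy concern rates. The constants can be large, and we make no claim about small samples.

\section{Distribution regression and subsample estimates}\label{sec2}

We observe $Z_1,\ldots,Z_n$ from a strictly stationary sequence. Its coefficient of absolute regularity $\mathfrak b(h)$ is the total variation distance between the joint law of $(Z_i)_{i\leq0}$ and $(Z_i)_{i\geq h}$ and the product of their laws. In the two-sample problem, each $Z_i$ collects $a_1$ pairs $(X,Y)$ from the first population and $a_2$ pairs from the second, where $a_1,a_2$ are fixed. The sample sizes are thus $a_1n$ and $a_2n$, and the samples may depend on each other.

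For a link function $\Lambda$ and $\ell=1,2$ let
\[
\mathcal L^\ell_y(Z_i,\beta)=\sum\Big[1\{Y\leq y\}\log\Lambda(X^\top\beta)+1\{Y>y\}\log\big(1-\Lambda(X^\top\beta)\big)\Big],
\]
where the sum extends over the pairs in $Z_i$ from population $\ell$, and let $\beta^\ell(y)$ maximize $\EE\mathcal L^\ell_y(Z_1,\beta)$. If the distribution regression model is correct, then $F^\ell_{Y|X}(y|x)=\Lambda(x^\top\beta^\ell(y))$. For a fixed covariate value $x$ and an interval $I$ we put
\begin{equation}\label{theta}
\Delta(y|x)=\Lambda(x^\top\beta^1(y))-\Lambda(x^\top\beta^2(y)),\qquad
\theta=\int_I\Delta^2(y|x)\,dy ,
\end{equation}
so that the null hypothesis in \eqref{hyp} reads $\theta\leq\Delta^2$. Under misspecification our results refer to the pseudo-true value \eqref{theta}.

For a set $B$ of indices let $\hat\beta^\ell(B,y)$ maximize $\sum_{i\in B}\mathcal L^\ell_y(Z_i,\beta)$; it is set to $0$ if there is no unique maximizer. Inserting these values in \eqref{theta} gives the estimate $\hat\theta(B)$. A \emph{block} is a set of consecutive indices, and $\hat\theta_m=\hat\theta(\{1,\ldots,m\})$.

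Until Assumption \ref{ass2} this particular form plays no role. There, $\theta$ is any real parameter, and $\hat\theta(B)$ is any statistic that is computed by the same rule from every block of a given length.

\section{Inference of arbitrary order for relevant differences}\label{sec3}

Fix integers $k\geq2$ and $M\geq k$. A \emph{design} consists of integers $\mu_0=M$ and $\mu_1,\ldots,\mu_K\in\{1,\ldots,k-1\}$ and of real weights $w_0,\ldots,w_K$ such that
\begin{equation}\label{design}
\sum_{j=0}^Kw_j=1,\qquad
\sum_{j=0}^K\frac{w_j^{\,d}}{\mu_j^{(d+l)/2}}=0
\quad\text{for all odd } 1\leq l\leq2k-3,\ \ 1\leq d\leq3l .
\end{equation}
Theorem \ref{thm:weights} in the Appendix shows that designs exist for all $k$ and $M$.

Let $\alpha\in(0,1)$ and choose $G$ with $2^{-G}\leq\alpha\leq1-2^{-G}$. Put
\[
H=\sum_{j=0}^K(\mu_j+1)+4(30k+1),\qquad u=\lfloor n/(GH)\rfloor ,
\]
and divide the first $GHu$ observations into $G$ consecutive groups of equal length. In each group we place blocks $B_0,\ldots,B_K$ of lengths $\mu_0u,\ldots,\mu_Ku$ and blocks $D_0,D_0',\ldots,D_{30k},D_{30k}'$ of length $u$. Every block is followed by $u$ unused observations. From the blocks of group $g$ we compute
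\begin{equation}\label{group}
\hat\theta^{(g)}=\sum_{j=0}^Kw_j\,\hat\theta(B_j)+\frac1M\sum_{j=0}^{30k}u^{-j/30}\big(\hat\theta(D_j)-\hat\theta(D_j')\big).
\end{equation}
Let $A_{(1)}\leq\cdots\leq A_{(2^G-1)}$ be the ordered averages of $\hat\theta^{(1)},\ldots,\hat\theta^{(G)}$ over all non-empty subsets of the groups. If $2^G\alpha$ is an integer, put $\nu=2^G\alpha$. Otherwise draw $\nu$ from the two neighbouring integers, independently of the data, so that $\EE\nu=2^G\alpha$. Our lower confidence bound is $L_n=A_{(\nu)}$, and we reject the null hypothesis in \eqref{hyp} whenever
\begin{equation}\label{rule}
L_n>\Delta^2 .
\end{equation}
This rule compares the self-normalized sum of the differences $\hat\theta^{(g)}-\Delta^2$ with the values obtained by changing their signs. It uses at most $k$ subsample sizes, and the number of evaluations of the estimator does not depend on $n$.

\begin{assumption}\label{ass1}\leavevmode
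\begin{enumerate}
\item The sequence $(Z_i)$ is strictly stationary with $\mathfrak b(h)=O(h^{-k})$.
\item For some $\sigma>0$ the variables $\xi_m=\sqrt m(\hat\theta_m-\theta)/\sigma$ satisfy $\sup_m\EE|\xi_m|<\infty$, and $\varphi_m(t)=\EE e^{it\xi_m}$ satisfies
\begin{equation}\label{expansion}
\sup_{|t|\leq m^{1/15}}\Big|\varphi_m(t)-e^{-t^2/2}\Big(1+\sum_{l=1}^{2k-1}m^{-l/2}p_l(it)\Big)\Big|=O(m^{-k}),
\end{equation}
where $p_l$ is a real polynomial of degree at most $3l$ with $p_l(-z)=(-1)^lp_l(z)$.
\end{enumerate}
\end{assumption}

Condition \eqref{expansion} is the formal Edgeworth expansion at low frequencies. It says nothing about high frequencies and therefore admits lattice distributions. For the mean of i.i.d.\ variables with $2k+2$ moments it follows by Taylor expansion of $m\log\EE e^{it\xi_1/\sqrt m}$, with constants that depend only on the standardized moment of order $2k+2$ (see Petrov, 1975, Chapter VI). Theorem \ref{thm:poly} in the Appendix establishes it for smooth statistics of bounded, geometrically mixing variables.

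\begin{theorem}\label{thm:main}
If Assumption \ref{ass1} holds, then for every design, all $n\geq GH$ and all $\delta\in\mathbb R$,
\begin{equation}\label{mainbound}
\big|\PP(L_n>\theta+\delta)-\alpha\big|\leq C\big(n^{-(k-1/2)}+\sqrt n\,|\delta|/\sigma\big).
\end{equation}
In particular, $\PP(L_n>\theta)=\alpha+O(n^{-(k-1/2)})$. The constant $C$ depends only on the design, on $G$, and on bounds for the constants and polynomial coefficients in Assumption \ref{ass1}.
\end{theorem}

\begin{proof}
There is a fixed number of blocks, and they are separated by at least $u$ observations. Splitting off one block at a time, we see that their joint law is within $C\mathfrak b(u)=O(n^{-k})$ in total variation of the law of independent blocks. We may therefore assume that the blocks are independent. Then the variables
\[
W_g=\sqrt u\,(\hat\theta^{(g)}-\theta)/\sigma,\qquad g=1,\ldots,G,
\]
are i.i.d. The key step is Theorem \ref{thm:sym} in the Appendix. It provides a symmetric distribution function $F_0$, with a density bounded by $C$, such that
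\[
\sup_z|\PP(W_g\leq z)-F_0(z)|\leq Cu^{-(k-1/2)} .
\]
Hence the law of $\tilde W_g=W_g-\sqrt u\,\delta/\sigma$ and $F_0$ differ by at most $\varepsilon=C(u^{-(k-1/2)}+\sqrt u|\delta|/\sigma)$ on every open or closed half-line.

For $1\leq j\leq 2^G-1$, the event $A_{(j)}>\theta+\delta$ means that
\begin{equation}\label{count}
\#\Big\{\emptyset\neq S\subset\{1,\ldots,G\}:\ \sum_{g\in S}\tilde W_g\leq0\Big\}<j .
\end{equation}
This event is increasing in each $\tilde W_g$. Given the other variables, it is therefore a half-line in $\tilde W_g$, the empty set, or the whole line. Replacing the $\tilde W_g$ one after the other by independent variables with law $F_0$ thus changes its probability by at most $G\varepsilon$.

After this replacement we can use Hartigan's argument. Changing the signs on $S$ changes the total $\sum_g\tilde W_g$ by $-2\sum_{g\in S}\tilde W_g$. So the count in \eqref{count} is the number of the other $2^G-1$ sign patterns whose total is at least the observed one. As $F_0$ is symmetric and continuous, this number is uniform on $\{0,\ldots,2^G-1\}$, and \eqref{count} has probability $j2^{-G}$. Averaging over $j=\nu$ gives \eqref{mainbound}.
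\end{proof}

A small coverage error is of little value if the bound is far from $\theta$. The next result shows that the order of accuracy can be raised with almost no first order loss. We write $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:power}
Under Assumption \ref{ass1} the sequence $\sqrt n(L_n-\theta)$ converges in distribution. Moreover, for all $k\geq2$, $\alpha\in(0,1)$ and $\eta>0$ there are a design and a number $G$ such that, for every estimator satisfying Assumption \ref{ass1},
\[
\limsup_{n\to\infty}\ \sup_{h\in\mathbb R}\Big|\PP\Big(L_n>\theta-\frac{h\sigma}{\sqrt n}\Big)-\Phi(h-z_{1-\alpha})\Big|\leq\eta .
\]
\end{theorem}

\begin{proof}
We may again assume that the blocks are independent. By \eqref{expansion}, $W_g$ converges to a centred normal law with variance $v+2M^{-2}$, where $v=\sum_jw_j^2/\mu_j$. Let $N_1,\ldots,N_G$ be i.i.d.\ standard normal, and let $A^N_{(\nu)}$ be the $\nu$th smallest of their subset averages. By the continuous mapping theorem,
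\[
\sqrt n(L_n-\theta)/\sigma\ \overset{\mathcal D}{\longrightarrow}\ \varsigma\sqrt G\,A^N_{(\nu)},\qquad\varsigma^2=H(v+2M^{-2}).
\]
The limit has no atoms, so the distribution functions converge uniformly. For the designs of Theorem \ref{thm:weights} we have $H/M\to1$ and $Mv\to1$, and hence $\varsigma\to1$, as $M\to\infty$.

It remains to let $G\to\infty$. Let $S$ be a uniformly chosen subset of $\{1,\ldots,G\}$, let $\bar N_S$ be the corresponding average, and put $\epsilon_g=2\cdot1\{g\in S\}-1$. Unless $S$ is empty,
\[
\sqrt G(\bar N_S-\bar N)=\frac G{2|S|}\cdot\frac1{\sqrt G}\sum_{g=1}^G\epsilon_g(N_g-\bar N).
\]
By Lindeberg's theorem, the conditional law of this variable given the $N_g$ converges almost surely to the standard normal law. Since $\nu2^{-G}\to\alpha$, we obtain $\sqrt G(A^N_{(\nu)}-\bar N)\to-z_{1-\alpha}$ in probability. As $\sqrt G\bar N$ is standard normal, the assertion follows by choosing $G$ and $M$ large.
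\end{proof}

Note that $\Phi(h-z_{1-\alpha})$ is the local power of the test that uses $\hat\theta_n$ and the true value of $\sigma$. We now show that the exponent $k-1/2$ cannot be improved. Let $Z_1,Z_2,\ldots$ be i.i.d.\ $\mathcal N(\theta,1)$, and for $b\in\mathbb R^k$ consider
\begin{equation}\label{family}
\hat\theta(B)=\frac1{|B|}\sum_{i\in B}Z_i+\sum_{j=1}^k\frac{b_j}{|B|^j}.
\end{equation}
Here $\varphi_m(t)=\exp(-t^2/2+it\sum_jb_jm^{1/2-j})$, so Assumption \ref{ass1} holds for every $b$.

\begin{theorem}\label{thm:lower}
Let $k\geq1$. For each $n$ let $\mathcal B_n$ be a collection of non-empty subsets of $\{1,\ldots,n\}$ whose cardinalities take at most $k$ values, and let
\[
\tilde L_n=\Psi_n\big((\hat\theta(B))_{B\in\mathcal B_n},\omega\big),
\]
where $\omega$ is an independent randomization and $\Psi_n$ is measurable and does not depend on $b$. Assume that adding a constant to all estimates adds the same constant to $\tilde L_n$, and that $\sqrt n(\tilde L_n-\theta)=O_{\PP}(1)$ for every estimator \eqref{family}. Then
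\[
\limsup_{n\to\infty}\ n^{k-1/2}\big|\PP(\tilde L_n>\theta)-\alpha\big|>0
\]
for all $b$ in a set of positive Lebesgue measure.
\end{theorem}

\begin{proof}
By equivariance we may take $\theta=0$. Put $e_n(b)=n^{k-1/2}|\PP_b(\tilde L_n>0)-\alpha|$, and suppose that $e_n(b)\to0$ for almost every $b$.

Let $m_1,\ldots,m_k\leq n$ be the cardinalities that occur, repeated if necessary. Define $c_n=(c_{n1},\ldots,c_{nk})$ by the polynomial identity
\[
\sum_{j=1}^kc_{nj}z^j=n^{-k}\Big(1-\prod_{j=1}^k(1-m_jz)\Big).
\]
Then $|c_{nj}|\leq2^k$, and the polynomial equals $n^{-k}$ at each point $z=1/m_j$. Replacing $b$ by $b-c_n$ therefore lowers every available estimate, and hence $\tilde L_n$, by exactly $n^{-k}$. It follows that
\[
h_n(b):=n^{k-1/2}\,\PP_b\big(0<\tilde L_n\leq n^{-k}\big)\leq e_n(b)+e_n(b-c_n).
\]
By dominated convergence,
\begin{equation}\label{fatou}
\int_{[0,1]^k}\min(1,h_n)\,db\leq2\int_{[-2^k,\,2^k+1]^k}\min(1,e_n)\,db\longrightarrow0 .
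\end{equation}

On the other hand, equivariance shows that $R_n=\sqrt n(\tilde L_n-\bar Z_n)$ is a function of $\omega$ and the residuals $Z_i-\bar Z_n$. So it is independent of $\bar Z_n$. It is also tight, so that $\PP_b(|R_n|\leq\kappa)\geq1/2$ for some $\kappa=\kappa(b)$ and all large $n$. For these $n$,
\[
h_n(b)=n^{k-1/2}\,\EE_b\big[\Phi(n^{1/2-k}-R_n)-\Phi(-R_n)\big]\geq\tfrac12\Phi'(\kappa+1).
\]
Thus $\liminf_nh_n(b)>0$ for every $b$, which contradicts \eqref{fatou} by Fatou's lemma.
\end{proof}

We return to the distance \eqref{theta} and its estimator from Section \ref{sec2}.

\begin{assumption}\label{ass2}
For some constant $\Gamma$ the following holds.
\begin{enumerate}
\item The sequence $(Z_i)$ is strictly stationary with $\mathfrak b(h)\leq\Gamma e^{-h/\Gamma}$.
\item The interval $I$ is bounded. The link $\Lambda:\mathbb R\to(0,1)$ is infinitely differentiable, and $\log\Lambda$ and $\log(1-\Lambda)$ have strictly negative second derivatives.
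\item Every covariate vector $X$ in $Z_1$ satisfies $\|X\|\leq\Gamma$, and the smallest eigenvalue of $\EE XX^\top$ is at least $1/\Gamma$.
\item The maximizers $\beta^\ell(y)$ exist, and $\|\beta^\ell(y)\|\leq\Gamma$ for $y\in I$ and $\ell=1,2$.
\end{enumerate}
\end{assumption}

The probit and logit links satisfy the second condition. Bounded covariates are a stronger requirement than the second moments used by Dette, M\"ollenhoff and Wied (2025). In return we need neither a conditional density nor independence. The influence function of $\hat\theta_n$ is
\begin{equation}\label{psi}
\psi(Z)=2\int_I\Delta(y|x)\big\{\psi^1_y(Z)-\psi^2_y(Z)\big\}dy,
\end{equation}
where $\psi_y^\ell(Z)=\Lambda'(x^\top\beta^\ell(y))\,x^\top\{-\EE\nabla^2\mathcal L_y^\ell\}^{-1}\nabla\mathcal L_y^\ell(Z)$ and the derivatives are taken at $\beta^\ell(y)$. From now on $\sigma^2=\sum_{h\in\mathbb Z}\operatorname{Cov}(\psi(Z_0),\psi(Z_h))$.

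\begin{theorem}\label{thm:dr}
Let Assumption \ref{ass2} hold. If $\sigma>0$, then Assumption \ref{ass1} holds for every $k$, so that Theorems \ref{thm:main} and \ref{thm:power} apply. For every $r>0$ the test \eqref{rule} satisfies
\[
\PP(L_n>\Delta^2)=
\begin{cases}
O(n^{-r})&\text{if }\theta<\Delta^2,\\
\alpha+O(n^{-(k-1/2)})&\text{if }\theta=\Delta^2\text{ and }\sigma>0,\\
1-O(n^{-r})&\text{if }\theta>\Delta^2 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:stoch} in the Appendix gives the stochastic expansion \eqref{stoch}, and Theorem \ref{thm:poly} turns it into Assumption \ref{ass1}. The second case is then Theorem \ref{thm:main}. For the other two cases, \eqref{stoch} and \eqref{moments} show that $\|\hat\theta_m-\theta\|_p=O(m^{-1/2})$ in every $L^p$. Since $|L_n-\theta|\leq\max_g|\hat\theta^{(g)}-\theta|$, they follow from Markov's inequality.
\end{proof}

If the two distributions coincide, then $\sigma=0$ and Assumption \ref{ass1} is not available. The uniform constant in \eqref{mainbound} allows us to cover this case and its neighbourhood, at the price of a growing number of blocks and an added random term.

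\begin{theorem}\label{thm:unif}
Fix $\Lambda,I,x,a_1,a_2$ and $\Gamma$, and let $\mathcal P$ be the class of all i.i.d.\ sequences satisfying Assumption \ref{ass2}. For all $r>0$ and $\gamma\in(0,1/2)$ there is a randomized bound $L_n^*$, computed from $O(n^\gamma)$ block estimates, such that for all large $n$ and uniformly over $\mathcal P$,
\[
\big|\PP(L_n^*>\theta)-\alpha\big|\leq Cn^{-r},\qquad
\EE|L_n^*-\theta|\leq C\big(\sigma n^{-1/2}+n^{-1+\gamma}\big).
\]
\end{theorem}

\begin{proof}
All constants in this proof are uniform over $\mathcal P$. Choose $k\geq2$ with $\gamma(k-3/2)\geq r$, and put $N=\lfloor n^\gamma\rfloor$ and $m=\lfloor2n/(Nk(k+1))\rfloor$. Then $m\geq N/C$. Take disjoint blocks $B_{ic}$ of length $cm$ for $i\leq N$ and $c\leq k$, and independent standard normal variables $\zeta_i$. Define
\[
V_i=\sum_{c=1}^k\rho_c\,\hat\theta(B_{ic})+\frac{\zeta_i}m,
\]
where $\sum_c\rho_c=1$ and $\sum_c\rho_cc^{-j}=0$ for $j=1,\ldots,k-1$. Let $L_n^*$ be the bound of Theorem \ref{thm:main} for the i.i.d.\ observations $V_1,\ldots,V_N$, with the sample mean as estimator.

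The expectation of a product of centred i.i.d.\ averages over $m$ observations is a polynomial in $1/m$ without constant term. Hence \eqref{stoch} with $s=2k-1$ gives $|\EE V_1-\theta|\leq Cm^{-k}$.

Next, \eqref{stoch} with $s=1$ gives $V_1-\theta=S+R$. Here $\|R\|_p\leq C_p/m$ for all $p$, and $S$ is a sum of independent centred terms bounded by $C/m$ with $\|S\|_2\leq C\sigma/\sqrt m$. By Rosenthal's inequality, $\|S\|_p\leq C_p(\|S\|_2+1/m)$. The standard deviation $\sigma_V$ of $V_1$ is at least $1/m$ because of $\zeta_1$, and so $\|S\|_2\leq\sigma_V+C/m\leq C\sigma_V$. Consequently
\[
\|V_1-\EE V_1\|_{2k+2}\leq C\sigma_V,\qquad 1/m\leq\sigma_V\leq C(\sigma/\sqrt m+1/m).
\]
The mean of the $V_i$ therefore satisfies Assumption \ref{ass1} with uniform constants. We apply \eqref{mainbound} with $\delta=\theta-\EE V_1$ and obtain
\[
|\PP(L_n^*>\theta)-\alpha|\leq C\big(N^{1/2-k}+N^{1/2}m^{1-k}\big)\leq CN^{3/2-k}\leq Cn^{-r}.
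\]
Finally, $\EE|L_n^*-\theta|\leq C\sigma_V/\sqrt N+Cm^{-k}\leq C(\sigma/\sqrt n+\sqrt N/n)$.
\end{proof}

\begin{remark}
The interval $[(L_n\vee0)^{1/2},\infty)$ misses the distance $\theta^{1/2}$ exactly when $L_n>\theta$. Its left endpoint is the smallest threshold $\Delta$ for which \eqref{rule} does not reject. The measure of evidence proposed by Dette, M\"ollenhoff and Wied (2025) therefore has a version with the accuracy of Theorem \ref{thm:dr}, or of Theorem \ref{thm:unif} if $L_n^*$ is used. Two-sided intervals of the same accuracy are obtained from the bounds at the levels $\alpha/2$ and $1-\alpha/2$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} concerns procedures that see only the subsample estimates. It does not restrict methods that use the form of the estimator. The family \eqref{family} consists of plug-in estimators, since for continuous data $|B|^{-j}$ is the $V$-statistic with kernel $1\{z_0=\cdots=z_j\}$. We do not claim that our total number of blocks is minimal.
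\end{remark}

\begin{remark}\label{rem:drop}
For i.i.d.\ data the unused observations between the blocks are not needed. The second sum in \eqref{group} serves only to establish \eqref{high} in the Appendix. It can be omitted if the Cram\'er type condition
\[
\sup_{m^{1/15}\leq|t|\leq m^{k+1}}|\varphi_m(t)|=O(m^{-k})
\]
holds. Indeed, by \eqref{design} at least two weights are non-zero, and by this condition and \eqref{expansion} each of them contributes a factor $O(u^{-k})$ to the left side of \eqref{high}.
\end{remark}

\section{Explicit designs with two subsample sizes}\label{sec4}

For $k=2$ the designs can be written down by hand. Put $w_0=M/(M-1)$ and $w_j=y_j/(M-1)$ for $j=1,\ldots,K$. Then \eqref{design} reduces to
\[
\sum_jy_j=-1,\qquad\sum_jy_j^3=-M .
\]
For every integer $j\geq1$ a solution is $(y_1,y_2,y_3)=(j,j,-2j-1)$ with $M=(2j+1)^3-2j^3$. In the setting of Remark \ref{rem:drop}, with no unused observations and no second sum in \eqref{group}, the asymptotic variance of $\hat\theta^{(g)}$ exceeds that of the estimate from the whole group by the factor
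\[
\varsigma^2=(M+K)\Big(M+\sum_jy_j^2\Big)\Big/(M-1)^2 .
\]
Some values are the following.
\begin{center}
\begin{tabular}{l|cccc}
$M$&$7$&$25$&$109$&$289$\\\hline
$(y_j)$&$(1,-2)$&$(1,1,-3)$&$(2,2,-5)$&$(3,3,-7)$\\
$\varsigma^2$&$3$&$1.75$&$1.36$&$1.25$
\end{tabular}
\end{center}
The first column is \eqref{seven}. In this setting, the smallest of five such combinations is a lower confidence bound that uses $15$ evaluations of the estimator and fails with probability $1/32+O(n^{-3/2})$. The table also shows that $\varsigma^2$ approaches $1$ slowly, so that high efficiency and high accuracy together require large samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bastian, P. (2026): ``Selfnormalization for Relevant Inference with Supremum-Type Statistics,'' arXiv:2607.27818.

Benussi, D., I. Kosmidis, A. Salvan, and N. Sartori (2026): ``Focused Median Bias Reduction,'' arXiv:2606.28597.

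Bertail, P. and D. Politis (2001): ``Extrapolation of Subsampling Distribution Estimators: The i.i.d.\ and Strong Mixing Cases,'' \emph{Canadian Journal of Statistics}, 29, 667--680.

Bhattacharya, R. and J. Ghosh (1978): ``On the Validity of the Formal Edgeworth Expansion,'' \emph{Annals of Statistics}, 6, 434--451.

Canay, I., J. Romano, and A. Shaikh (2017): ``Randomization Tests under an Approximate Symmetry Assumption,'' \emph{Econometrica}, 85, 1013--1030.

Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013): ``Inference on Counterfactual Distributions,'' \emph{Econometrica}, 81, 2205--2268.

Cs\"org\H{o}, M. and M. Nasari (2015): ``Inference from Small and Big Data Sets with Error Rates,'' \emph{Electronic Journal of Statistics}, 9, 535--566.

Decrouez, G. and P. Hall (2014): ``Split Sample Methods for Constructing Confidence Intervals for Binomial and Poisson Parameters,'' \emph{Journal of the Royal Statistical Society B}, 76, 949--975.

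Dette, H., K. Kokot, and S. Volgushev (2020): ``Testing Relevant Hypotheses in Functional Time Series via Self-Normalization,'' \emph{Journal of the Royal Statistical Society B}, 82, 629--660.

Dette, H., K. M\"ollenhoff, and D. Wied (2025): ``Practically Significant Differences between Conditional Distribution Functions,'' arXiv:2506.06545.

Foresi, S. and F. Peracchi (1995): ``The Conditional Distribution of Excess Returns: An Empirical Analysis,'' \emph{Journal of the American Statistical Association}, 90, 451--466.

G\"otze, F. and C. Hipp (1983): ``Asymptotic Expansions for Sums of Weakly Dependent Random Vectors,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 64, 211--239.

G\"otze, F. and H. K\"unsch (1996): ``Second-Order Correctness of the Blockwise Bootstrap for Stationary Observations,'' \emph{Annals of Statistics}, 24, 1914--1933.

Hall, P. (1983): ``Inverting an Edgeworth Expansion,'' \emph{Annals of Statistics}, 11, 569--576.

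Hall, P. and M. Martin (1988): ``On Bootstrap Resampling and Iteration,'' \emph{Biometrika}, 75, 661--671.

Hartigan, J. (1969): ``Using Subsample Values as Typical Values,'' \emph{Journal of the American Statistical Association}, 64, 1303--1317.

He, S. and H. Lam (2021): ``Higher-Order Coverage Errors of Batching Methods via Edgeworth Expansions on $t$-Statistics,'' arXiv:2111.06859.

He, S., H. Lam, and Y. Yan (2026): ``Studentized Cheap Bootstrap: Achieving Higher-Order Coverage Accuracy with Low Computation,'' arXiv:2606.25968.

Ibragimov, R. and U. M\"uller (2010): ``$t$-Statistic Based Correlation and Heterogeneity Robust Inference,'' \emph{Journal of Business and Economic Statistics}, 28, 453--468.

Jansson, M. (2004): ``The Error in Rejection Probability of Simple Autocorrelation Robust Tests,'' \emph{Econometrica}, 72, 937--946.

Klartag, B. and S. Sodin (2012): ``Variations on the Berry--Esseen Theorem,'' \emph{Theory of Probability and Its Applications}, 56, 403--419.

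Kuchibhotla, A., S. Balakrishnan, and L. Wasserman (2024): ``The HulC: Confidence Regions from Convex Hulls,'' \emph{Journal of the Royal Statistical Society B}, 86, 586--622.

Lobato, I. (2001): ``Testing That a Dependent Process Is Uncorrelated,'' \emph{Journal of the American Statistical Association}, 96, 1066--1076.

Petrov, V. (1975): \emph{Sums of Independent Random Variables}, Springer.

Saulis, L. and V. Statulevi\v{c}ius (1991): \emph{Limit Theorems for Large Deviations}, Kluwer.

Schucany, W., H. Gray, and D. Owen (1971): ``On Bias Reduction in Estimation,'' \emph{Journal of the American Statistical Association}, 66, 524--533.

Shao, X. (2010): ``A Self-Normalized Approach to Confidence Interval Construction in Time Series,'' \emph{Journal of the Royal Statistical Society B}, 72, 343--366.

Sun, Y., P. Phillips, and S. Jin (2008): ``Optimal Bandwidth Selection in Heteroskedasticity--Autocorrelation Robust Testing,'' \emph{Econometrica}, 76, 175--194.

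Yoshida, H. (1990): ``Construction of Higher Order Symplectic Integrators,'' \emph{Physics Letters A}, 150, 262--268.

Zhang, X. and X. Shao (2013): ``Fixed-Smoothing Asymptotics for Time Series,'' \emph{Annals of Statistics}, 41, 1329--1349.
\par}

\appendix
\section{Appendix}

We first construct the weights and prove the approximate symmetry used in Theorem \ref{thm:main}. We then verify Assumption \ref{ass1} for smooth statistics, and in particular for distribution regression.

\begin{theorem}\label{thm:weights}
For all $k\geq2$ and $M\geq k$ there is a design with $K=2(k-1)(3k-4)$. These designs can be chosen such that $M\sum_jw_j^2/\mu_j\to1$ as $M\to\infty$.
\end{theorem}

\begin{proof}
Let $q=3k-4$. Throughout, $d$ runs over $1,3,\ldots,2q-1$, which includes all values of $d$ in \eqref{design}.

We claim that for every $\epsilon\neq0$ there are $2q$ real numbers whose $d$th powers sum to $\epsilon$ for every $d$, and which tend to $0$ as $\epsilon\to0$. The map
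\[
F(z_1,\ldots,z_q)=\Big(\sum_{i=1}^q(z_i^d-i^d)\Big)_d
\]
vanishes at $(1,\ldots,q)$. Its Jacobian $(d\,i^{d-1})_{d,i}$ at this point is a Vandermonde matrix in the numbers $i^2$ with rescaled rows, and so it is invertible. Hence there is $c_0>0$ such that every vector with entries bounded by $c_0$ equals $F(z)$ for some $z$ with $|z_i|\leq q+1$. Put $\delta=\max\{|\epsilon|/c_0,(|\epsilon|/c_0)^{1/(2q-1)}\}$. Then $|\epsilon|\delta^{-d}\leq c_0$ for all $d$, and we can solve $F(z)=(\epsilon\delta^{-d})_d$. The numbers $\delta z_i$ and $-\delta i$, $i=1,\ldots,q$, prove the claim.

Let $\lambda_0=M$ and $\lambda_c=c$ for $c=1,\ldots,k-1$, and put $\rho_c=\prod_{c'\neq c}\lambda_c/(\lambda_c-\lambda_{c'})$. These are the values at $0$ of the Lagrange polynomials with nodes $1/\lambda_c$. Therefore
\begin{equation}\label{rich}
\sum_{c=0}^{k-1}\rho_c=1,\qquad\sum_{c=0}^{k-1}\rho_c\lambda_c^{-i}=0\quad(i=1,\ldots,k-1).
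\end{equation}
Set $w_0=\rho_0$. For each $c\geq1$ take $2q$ blocks with $\mu_j=c$ and weights $\rho_0\sqrt{c/M}\,z$, where $z$ runs over the numbers of the claim for $\epsilon_c=(\rho_c/\rho_0)\sqrt{M/c}$. Then for every $c\geq0$ and every $l$,
\[
\sum_{j:\,\mu_j=\lambda_c}w_j^d\,\mu_j^{-(d+l)/2}=\big(\rho_0/\sqrt M\big)^{d-1}\rho_c\,\lambda_c^{-(l+1)/2}.
\]
We sum over $c$ and use \eqref{rich}. The case $d=1$, $l=-1$ gives $\sum_jw_j=1$, and the odd values $1\leq l\leq2k-3$ give the other conditions in \eqref{design}.

As $M\to\infty$ we have $\rho_0\to1$ and $\rho_c=O(1/M)$ for $c\geq1$, so that $\epsilon_c\to0$. Thus $M\sum_jw_j^2/\mu_j=\rho_0^2(1+\sum z^2)\to1$, where the last sum extends over all the numbers $z$ used above.
\end{proof}

\begin{theorem}\label{thm:sym}
Let the second part of Assumption \ref{ass1} hold, let the blocks in \eqref{group} be independent, and put $W=\sqrt u(\hat\theta^{(g)}-\theta)/\sigma$. Then there is a symmetric distribution function $F_0$, with a density bounded by $C$, such that $\sup_z|\PP(W\leq z)-F_0(z)|\leq Cu^{-(k-1/2)}$. The constant is of the kind described in Theorem \ref{thm:main}.
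\end{theorem}

\begin{proof}
We may assume that $u$ is large. With $\omega_j=w_j/\sqrt{\mu_j}$, the characteristic function of $W$ is $\varphi=\varphi_B\varphi_D$, where
\[
\varphi_B(t)=\prod_{j=0}^K\varphi_{\mu_ju}(\omega_jt),\qquad
\varphi_D(t)=\prod_{j=0}^{30k}\big|\varphi_u(tu^{-j/30}/M)\big|^2\in[0,1].
\]
Put $v=\sum_j\omega_j^2>0$, $T_0=Mu^{1/30}$ and $T=u^k$.

\emph{Low frequencies.} For $|t|\leq T_0$ the expansion \eqref{expansion} applies to every factor of $\varphi_B$. Multiplying out gives
\[
\varphi_B(t)=e^{-vt^2/2}\Big(1+\sum_{l=1}^{2k-1}u^{-l/2}\pi_l(it)\Big)+O(u^{-k}),
\]
where $\pi_l(z)$ is the coefficient of $\epsilon^l$ in $\prod_j\big(1+\sum_l\epsilon^l\mu_j^{-l/2}p_l(\omega_jz)\big)$. It is a real polynomial with the parity of $l$.

As a formal power series in $\epsilon$, write $\log(1+\sum_l\epsilon^lp_l)=\sum_l\epsilon^l\tilde p_l$. Each $\tilde p_l$ is a linear combination of products $p_{l_1}\cdots p_{l_e}$ with $l_1+\cdots+l_e=l$. So it has the parity of $l$ and degree at most $3l$. The product above equals
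\[
\exp\Big(\sum_l\epsilon^l\sum_j\mu_j^{-l/2}\tilde p_l(\omega_jz)\Big).
\]
For odd $l\leq2k-3$ the inner sum vanishes by \eqref{design}, because $\mu_j^{-l/2}\omega_j^d=w_j^d\mu_j^{-(d+l)/2}$. Hence $\pi_l=0$ for these $l$. For even $l$ the number $\pi_l(it)$ is real, and $\pi_{2k-1}$ is odd. Therefore, for $|t|\leq T_0$,
\begin{equation}\label{low}
|\operatorname{Im}\varphi(t)|\leq Cu^{-(k-1/2)}|t|e^{-vt^2/4}+Cu^{-k},\qquad
|\varphi(t)|\leq Ce^{-vt^2/4}+Cu^{-k}.
\end{equation}

\emph{High frequencies.} By \eqref{expansion}, $|\varphi_u(t)|\leq Cu^{-k}$ for $u^{1/30}\leq|t|\leq u^{1/15}$. If $T_0\leq|t|\leq T$, then $|t|u^{-j/30}/M$ lies in this range for some $j\in\{0,\ldots,30k\}$. Thus
\begin{equation}\label{high}
\sup_{T_0\leq|t|\leq T}|\varphi(t)|\leq Cu^{-2k}.
\end{equation}
For $|t|\leq u^{-k}$ we use $|\operatorname{Im}\varphi(t)|\leq|t|\,\EE|W|\leq C|t|$. Together with \eqref{low} and \eqref{high} this yields
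\begin{equation}\label{integrals}
\int_{-T}^T|\varphi(t)|\,dt\leq C,\qquad
\int_{-T}^T\frac{|\operatorname{Im}\varphi(t)|}{|t|}\,dt\leq C\big(u^{-(k-1/2)}+u^{-k}\log u\big)\leq Cu^{-(k-1/2)}.
\end{equation}

\emph{Smoothing.} Let $\Xi$ be independent of $W$, with density proportional to $z^{-4}\sin^4(z/4)$. Then $\EE|\Xi|<\infty$, and the characteristic function of $\Xi$ is real and vanishes outside $[-1,1]$. Put $W'=W+\Xi/T$. By \eqref{integrals} and Fourier inversion, $W'$ has a density bounded by $C$, and
\[
\sup_z|\PP(W'\leq z)-\PP(-W'\leq z)|\leq\frac1\pi\int_{-T}^T\frac{|\operatorname{Im}\varphi(t)|}{|t|}\,dt\leq Cu^{-(k-1/2)}.
\]
For $h\geq0$ we have
\[
\PP(|W-z|\leq h)\,\PP(|\Xi|\leq1)\leq\PP(|W'-z|\leq h+1/T)\leq C(h+1/T).
\]
Conditioning on $\Xi$, we conclude that
\[
|\PP(W\leq z)-\PP(W'\leq z)|\leq\PP(|W-z|\leq|\Xi|/T)\leq C/T .
\]
The average $F_0$ of the distribution functions of $W'$ and $-W'$ has the required properties.
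\end{proof}

The remaining results are in the tradition of Bhattacharya and Ghosh (1978) and G\"otze and Hipp (1983), and they use the cumulant method of Saulis and Statulevi\v{c}ius (1991). We give proofs because we need the expansion without Cram\'er's condition and for statistics that involve a continuum of averages.

Assume $\mathfrak b(h)\leq\Gamma e^{-h/\Gamma}$, and let $g_1,\ldots,g_j$ be functions bounded by $\Gamma$. Let $h$ be the largest gap between neighbours among the indices $i_1,\ldots,i_j$. The joint cumulant of the $g_a(Z_{i_a})$ is a linear combination of products of at most $j$ moments, and the absolute values of the coefficients sum to at most $2^jj!$. It would vanish if the variables on the two sides of the gap were independent. Hence
\[
\big|\cum\big(g_1(Z_{i_1}),\ldots,g_j(Z_{i_j})\big)\big|\leq C^jj!\,e^{-h/\Gamma}.
\]
At most $m\,j!\,(h+1)^{j-1}$ tuples in $\{1,\ldots,m\}^j$ have largest gap $h$, and $\sum_h(h+1)^{j-1}e^{-h/\Gamma}\leq C^jj!$. For $S(g)=m^{-1/2}\sum_{i=1}^mg(Z_i)$ this gives
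\begin{equation}\label{cum1}
\big|\cum\big(S(g_1),\ldots,S(g_j)\big)\big|\leq C^j(j!)^3m^{1-j/2}.
\end{equation}
By stationarity, a pattern of indices with range $e$ occurs in $(m-e)_+$ positions, and the cumulants decay exponentially in $e$. So for fixed $j$ and every $r$,
\begin{equation}\label{cum2}
\cum\big(S(g_1),\ldots,S(g_j)\big)=c\,m^{1-j/2}+c'm^{-j/2}+O(m^{-r}),
\end{equation}
where $c$, $c'$ and the remainder are bounded in terms of $j$, $r$ and $\Gamma$. For centred $g$, \eqref{cum1} also implies
\begin{equation}\label{moments}
\sup_m\|S(g)\|_p\leq C_p\qquad\text{for all }p<\infty .
\end{equation}

\begin{lemma}\label{lem:mixed}
Assume $\mathfrak b(h)\leq\Gamma e^{-h/\Gamma}$. Let $f,f_1,\ldots,f_q$ be centred and bounded by $\Gamma$, and let $f$ have long run variance $1$. Put $S=S(f)$ and $S_a=S(f_a)$. For every $r$ there are finitely many real polynomials $\pi_l$, $l\geq0$, such that, uniformly for $|t|\leq m^{1/15}$,
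\[
\EE\big[e^{itS}S_1\cdots S_q\big]=e^{-t^2/2}\sum_lm^{-l/2}\pi_l(it)+O(m^{-r}).
\]
The polynomial $\pi_l$ has the parity of $l+q$ and degree at most $3l+q$, and $\pi_0=1$ if $q=0$. The number of terms, the coefficients and the remainder are bounded in terms of $q$, $r$ and $\Gamma$.
\end{lemma}

\begin{proof}
Let $J=2\lceil m^{1/6}\rceil$. For $\tau\subset\{1,\ldots,q\}$ let $\kappa_{\tau,j}$ be the joint cumulant of $(S_a)_{a\in\tau}$ and $j$ copies of $S$. By centring, $\kappa_{\tau,j}=0$ if $j+|\tau|\leq1$. Define
\[
\mathcal K_\tau(z)=\sum_{j\leq J}\kappa_{\tau,j}\frac{z^j}{j!},\qquad
\tilde{\mathcal M}(z)=e^{\mathcal K_\emptyset(z)}\sum_{\Pi}\prod_{\tau\in\Pi}\mathcal K_\tau(z),
\]
where $\Pi$ runs over the partitions of $\{1,\ldots,q\}$. Without the truncation at $J$, this would be the formula for $\mathcal M(z)=\EE[e^{zS}S_1\cdots S_q]$ obtained by differentiating the exponential of the joint cumulant generating function. Hence $\mathcal M$ and $\tilde{\mathcal M}$ have the same Taylor coefficients up to order $J$.

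By \eqref{cum1}, the $j$th term of $\mathcal K_\tau(z)$ is at most $C^{j+1}(j!)^2m^{1-|\tau|/2}(|z|/\sqrt m)^j$. For $|z|\leq\sqrt J$ and $j<J$, the ratio of consecutive bounds is at most $CJ^{5/2}/\sqrt m\to0$. So for large $m$ and fixed $j_0$,
\begin{equation}\label{tail}
\sum_{j_0\leq j\leq J}|\kappa_{\tau,j}|\frac{|z|^j}{j!}\leq C_{j_0}\,m^{1-|\tau|/2}\Big(\frac{|z|}{\sqrt m}\Big)^{j_0}.
\end{equation}
In particular $|\mathcal K_\emptyset(z)|\leq C|z|^2$, and $|\mathcal K_\tau(z)|\leq C(1+|z|)$ for $\tau\neq\emptyset$. Thus $|\tilde{\mathcal M}(z)|\leq e^{CJ}$ for $|z|=\sqrt J$, and by Cauchy's estimate the $j$th Taylor coefficient of $\tilde{\mathcal M}$ is at most $e^{CJ}J^{-j/2}$. The case $q=0$ gives $\EE S^J/J!\leq e^{CJ}J^{-J/2}$.

We now compare both $\mathcal M(it)$ and $\tilde{\mathcal M}(it)$ with their common Taylor polynomial of degree $J-1$. Since $J$ is even and $|S_1\cdots S_q|\leq Cm^{q/2}$,
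\[
|\mathcal M(it)-\tilde{\mathcal M}(it)|\leq Cm^{q/2}\big(e^C|t|/\sqrt J\big)^J .
\]
For $|t|\leq m^{1/15}$ we have $|t|/\sqrt J\leq m^{-1/60}$, so this is $O(m^{-r})$ for every $r$.

It remains to expand $\tilde{\mathcal M}(it)$. By \eqref{tail} and \eqref{cum2}, up to an error of arbitrarily high order, each $\mathcal K_\tau(it)$ is a finite sum of real multiples of monomials $m^{-l/2}(it)^j$. Here $l=j+|\tau|-2$ or $l=j+|\tau|$, and $j+|\tau|\geq2$.

For $\tau=\emptyset$ the only term with $l=0$ is $-t^2/2$. The other monomials have $j\equiv l\pmod2$ and $j\leq l+2\leq3l$, and their sum is $O(m^{-3/10})$. The exponential of this sum can therefore be expanded to any order. For $\tau\neq\emptyset$ the monomials have $j\equiv l+|\tau|\pmod2$ and $j\leq3l+|\tau|$. Multiplying out proves the assertion, since the factor $e^{-t^2/2}$ absorbs the powers of $t$ in the errors.
\end{proof}

We say that $\hat\theta_m$ has a \emph{stochastic expansion} if for every $s\geq1$ there are centred vector-valued functions $f_y$ and polynomials $P_y$ of degree at most $s$ with $P_y(0)=0$ such that, with $\bar f_y=m^{-1}\sum_{i=1}^mf_y(Z_i)$,
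\begin{equation}\label{stoch}
\Big|\hat\theta_m-\theta-\int_IP_y(\bar f_y)\,dy\Big|\leq C_s\int_I\|\bar f_y\|^{s+1}dy .
\end{equation}
Here $I$ is bounded, and $f_y(z)$ and the coefficients of $P_y$ are measurable and bounded in $(y,z)$. The linear part of $\int_IP_y(\bar f_y)dy$ is required to be $m^{-1}\sum_i\psi(Z_i)$ with the same $\psi$ for all $s$. Smooth functions of averages of bounded variables are the special case in which nothing depends on $y$.

\begin{theorem}\label{thm:poly}
Assume $\mathfrak b(h)\leq\Gamma e^{-h/\Gamma}$. If $\hat\theta_m$ has a stochastic expansion and the long run variance $\sigma^2$ of $\psi(Z_i)$ is positive, then Assumption \ref{ass1} holds for every $k$.
\end{theorem}

\begin{proof}
Take $s=3k$. By \eqref{stoch} and \eqref{moments}, $\xi_m=S+R+R'$, where
\[
S=S(\psi/\sigma),\qquad R=\sum_{l=1}^{s-1}m^{-l/2}R_l,\qquad\EE|R'|=O(m^{-s/2}),
\]
and $R_l$ is the integral over $y$ of a homogeneous polynomial of degree $l+1$ in $\sqrt m\bar f_y$. Moreover $\|R\|_p=O(m^{-1/2})$ for all $p$, and $\EE|\xi_m|$ is bounded. Taylor's formula gives
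\[
\varphi_m(t)=\sum_{e=0}^{s-1}\frac{(it)^e}{e!}\,\EE\big[e^{itS}R^e\big]+O\big(m^{-s/2}(1+|t|)^s\big),
\]
and the remainder is $O(m^{-k})$ for $|t|\leq m^{1/15}$.

By Fubini's theorem, $\EE[e^{itS}R^e]$ is a finite sum of integrals over $I^e$ of bounded multiples of
\[
m^{-L/2}\,\EE\big[e^{itS}S_1\cdots S_q\big],\qquad L\geq e,\quad q=L+e .
\]
Lemma \ref{lem:mixed} applies uniformly in the variables of integration, and we use it with $r=k+s$. Its term of order $l'$ contributes $e^{-t^2/2}m^{-l/2}$, with $l=L+l'$, times a real polynomial in $it$. This polynomial has degree at most $e+3l'+q\leq3l$, and its parity is that of $e+l'+q\equiv l\pmod2$. The term with $l=0$ is $e^{-t^2/2}$. The terms with $l\geq2k$ are $O(m^{-k})$ uniformly in $t$. This proves \eqref{expansion}.
\end{proof}

\begin{theorem}\label{thm:stoch}
Under Assumption \ref{ass2} the estimator of Section \ref{sec2} has a stochastic expansion with $\psi$ given by \eqref{psi}. The bounds depend only on $s,\Gamma,\Lambda,I,x,a_1$ and $a_2$.
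\end{theorem}

\begin{proof}
Fix $s$. All constants below are uniform in $y\in I$. Let $f_y(Z)$ collect the centred partial derivatives of orders $1,\ldots,s+1$ of $\mathcal L^\ell_y(Z,\cdot)$ at $\beta^\ell(y)$, for $\ell=1,2$. By Assumption \ref{ass2}, all derivatives of $\mathcal L_y^\ell$ up to order $s+2$ are bounded on $\|\beta\|\leq\Gamma+1$. The expected gradient at $\beta^\ell(y)$ is zero, and the expected Hessian there is uniformly negative definite.

For $\|\delta\|\leq1$, Taylor's formula gives
\[
\frac1m\sum_{i=1}^m\nabla\mathcal L_y^\ell\big(Z_i,\beta^\ell(y)+\delta\big)=Q^\ell_y(\bar f_y,\delta)+O(\|\delta\|^{s+1}).
\]
Here $Q_y^\ell$ is a polynomial map with bounded coefficients and $Q_y^\ell(0,0)=0$, and $\partial_\delta Q_y^\ell(0,0)$ is the expected Hessian. By the implicit function theorem there are $c>0$ and smooth maps $\delta_y^\ell$ on $\{\|z\|\leq c\}$ with $\delta_y^\ell(0)=0$ and $Q_y^\ell(z,\delta_y^\ell(z))=0$. Their derivatives up to order $s+1$ are uniformly bounded.

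Let $\|\bar f_y\|\leq c$, where $c$ is decreased if necessary. Then the average log-likelihood is concave everywhere, and it is uniformly strongly concave on a ball of fixed radius around $\beta^\ell(y)$. Its gradient at $\beta^\ell(y)+\delta_y^\ell(\bar f_y)$ is $O(\|\bar f_y\|^{s+1})$. Hence it has a unique maximizer, and
\[
\hat\beta^\ell(\{1,\ldots,m\},y)=\beta^\ell(y)+\delta_y^\ell(\bar f_y)+O(\|\bar f_y\|^{s+1}).
\]
Let $P_y$ be the Taylor polynomial of degree $s$ at $z=0$ of
\[
z\mapsto\Big\{\Lambda\big(x^\top(\beta^1(y)+\delta_y^1(z))\big)-\Lambda\big(x^\top(\beta^2(y)+\delta_y^2(z))\big)\Big\}^2-\Delta^2(y|x).
\]
Writing $\hat\Delta(y|x)$ for the estimated difference, we obtain
\[
\big|\hat\Delta^2(y|x)-\Delta^2(y|x)-P_y(\bar f_y)\big|\leq C\|\bar f_y\|^{s+1}.
\]
After enlarging $C$, this inequality also holds if $\|\bar f_y\|>c$, because its left side is bounded. Integration over $I$ gives \eqref{stoch}. Differentiating $Q_y^\ell(z,\delta_y^\ell(z))=0$ at $z=0$ identifies the linear part as the average of \eqref{psi}.
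\end{proof}

\end{document}
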